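# Bounded stabilization of one-dimensional hyperbolic PDE-ODE systems: a Kreiss criterion and a regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear hyperbolic system on an interval, with constant nonzero speeds, coupled at the boundary with an ODE whose input passes through a cone-bounded nonlinearity. We prove that the Kreiss matrix theorem holds for such systems: Lyapunov stability in $L^2$, the existence of a coercive nonincreasing quadratic functional, and a first-order bound on the inverse characteristic matrix are equivalent. Together with a rank test, this bound is necessary and sufficient for global stabilization by bounded inputs with overshoot proportional to the initial state. A forwarding feedback then succeeds. For source-free transport equations driven by a stable ODE, the criterion is algebraic, and it remains necessary without any requirement on the overshoot.

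When the bound is only of order $\nu>1$ and the ODE has relative degree $r$, we construct, under a further rank test at infinite frequency, a bounded sampled feedback that stabilizes all compatible data of Sobolev regularity $(1-1/\nu)(r+1/2)$. For source-free transport equations with commensurate speeds driven by a stable ODE, and the least admissible $\nu$, this exponent is exact. Below it, generic data have unbounded trajectories under every bounded input.

## I. Introduction

A finite-dimensional linear system is globally stabilizable by bounded feedback exactly when it has no eigenvalue in the open right half-plane and passes the Hautus test on the imaginary axis [3]. If the open loop is Lyapunov stable, a saturated linear damping suffices. Jordan blocks on the axis are handled by nested saturations [4], recursive forwarding [5] or scheduled low gain [6].

Marx, Brivadis and Astolfi [1] applied forwarding to one conservative transport equation driven by a scalar ODE. They proposed to extend this to systems of transport equations, and expected algebraic conditions combining a Kalman test with boundary conditions of the type found in [8]. Their subsequent work [2], like the earlier theory of bounded damping [7], assumes that the infinite-dimensional part is dissipative. Sufficient conditions for saturated boundary control are given in [22]. General controllability and stabilization results for hyperbolic systems, such as [20], [21], concern unconstrained inputs.

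Two questions remain. The first is which hyperbolic systems possess the Lyapunov functional that forwarding needs. The Hale–Silkowski criterion [9] decides exponential stability, but not the critical case. In that case, the location of the spectrum does not decide stability, already for neutral equations with one delay [10]. Abstract theory does not settle the matter either. In a Hilbert space, the Kreiss resolvent condition does not imply boundedness [13], and a bounded semigroup need not be contractive in any equivalent inner product [14]. The second question is what a bounded input can achieve when there is no such functional, for instance when a chain of transport loops produces infinitely many Jordan blocks.

Theorems 1 and 2 answer the first question and give the algebraic conditions sought in [1]. Theorems 3 and 4 address the second, where the finite-dimensional picture changes: Jordan blocks can be stabilized, but at a price in regularity. We compute this price exactly for cascades of source-free transport equations with commensurate speeds, under the rank conditions stated below. For example, with the actuator and the compatible $H^1$ data of [1], a chain of three transport loops can be stabilized by a bounded input, and a chain of four cannot.

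The proofs split the dynamics near the imaginary axis into blocks of uniformly bounded dimension. Such decompositions are known for regular boundary value problems [15] and for neutral equations with one delay [10], [11], where they give growth estimates [12]. The version proved here requires no invertibility of the boundary matrix, no spectral gap and no commensurability. We also use the finite-dimensional Kreiss theory [16]–[18], the moment method [23], set-induced Lyapunov functions [24], Artstein's selection argument [25] and the scheduling idea of [6]. The endpoint regularity is reached through a state-dependent frequency cutoff.

**Notation.** Spaces are complexified when needed. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the block index $j$ introduced below. We write $\hat v(s)=\int e^{-st}v(t)\,dt$.

## II. Main Results

### A. Problem Statement

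Consider the system
$$
\left\{\begin{aligned}
&\dot z=Az+\Theta w_{\rm out}+Bv,\qquad v=\sigma(u),\\
&w_t+\Lambda w_x=E(x)w,\qquad x\in(0,1),\\
&w_{\rm in}=Kw_{\rm out}+\Gamma z,
\end{aligned}\right.\tag{1}
$$
with $z\in\mathbb R^d$, $w\in\mathbb R^n$ and $u\in\mathbb R^m$. Here $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_i\ne0$, and $E\in L^\infty(0,1;\mathbb R^{n\times n})$. The $i$th entries of $w_{\rm in}$ and $w_{\rm out}$ are $w_i(t,0)$ and $w_i(t,1)$ if $\lambda_i>0$, and the reverse if $\lambda_i<0$. The case $d=0$ is allowed. Neutral equations with finitely many discrete delays take the form (1) when their past is stored in transport lines.

**Definition 1** (cone-bounded nonlinearity, after [1]). The map $\sigma(u)=(\sigma_1(u_1),\dots,\sigma_m(u_m))$ is *cone-bounded* if each $\sigma_i$ is nondecreasing, globally Lipschitz, and vanishes exactly at $0$.

The range of such a map contains a neighbourhood of $0$. Hence any sufficiently small $v$ can be produced when $\sigma$ is known.

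On $X=\mathbb R^d\times L^2(0,1;\mathbb R^n)$, with norm $\|\cdot\|$, we write (1) as $\dot\zeta=\mathcal A\zeta+\mathcal Bv$, where $\zeta=(z,w)$, $\mathcal Bv=(Bv,0)$ and
$$
D(\mathcal A)=\{(z,w):\ w\in H^1,\ w_{\rm in}=Kw_{\rm out}+\Gamma z\}.
$$
Let $\mathbb T(t)$ be the semigroup generated by $\mathcal A$. Regularity is measured in the interpolation spaces $X^\alpha=[X,D(\mathcal A^k)]_{\alpha/k}$, where $k>\alpha$ is an integer. Thus $X^0=X$, and $X^1$ is the space of compatible $H^1$ data.

Let $W(s,x)$ solve $\Lambda W_x=(E-s)W$ with $W(s,0)=I$, and take its traces columnwise. For $\operatorname{Re}s>-2$, the *characteristic matrix* is
$$
\Delta(s)=\begin{pmatrix}\dfrac{sI-A}{s+2}&-\dfrac{\Theta W_{\rm out}(s)}{s+2}\\[2mm]-\Gamma&\Delta_0(s)\end{pmatrix},
\qquad \Delta_0=W_{\rm in}-KW_{\rm out}.
$$
The zeros of $\delta=\det\Delta$ are called *roots*. For real $\nu\ge1$, we consider the following conditions.

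- **(K$_\nu$)** No root has positive real part, and $\|\Delta(s)^{-1}\|\le C(\operatorname{Re}s)^{-\nu}$ for $0<\operatorname{Re}s\le1$.
- **(H)** $\operatorname{rank}\big[\Delta(i\omega),\binom B0\big]=d+n$ for all $\omega\in\mathbb R$.

We call (1) a *transport cascade* if $E=0$, $\Theta=0$ and $A$ is Hurwitz. This is the multivariable version of the system in [1].

The transit times $\tau_i=1/|\lambda_i|$ are nonnegative integer combinations of rationally independent positive numbers. To see this, take the smallest rational subspace containing $(\tau_i)$, and choose in it a basis of positive integer vectors whose cone contains $(\tau_i)$. Cutting the lines of a transport cascade accordingly gives an isomorphic transport cascade. We therefore assume, for transport cascades, that *the distinct values among the $\tau_i$ are rationally independent*. Set
$$
Z(s)=\operatorname{diag}(e^{-s\tau_i}),\qquad
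\mathcal Z=\{\operatorname{diag}(z_i):\ |z_i|=1,\ z_i=z_l\text{ if }\tau_i=\tau_l\}.
$$

### B. Lyapunov Stability and Forwarding Design

**Theorem 1** (Kreiss theorem). *Let $\nu\ge1$.*

1. *(K$_\nu$) holds if and only if $\|\mathbb T(t)\|\le C(1+t)^{\nu-1}$ for $t\ge0$. If no root has positive real part, (K$_\nu$) holds for some $\nu$.*
2. *(K$_1$) holds if and only if $\mathbb T$ is a contraction semigroup for an equivalent inner product on $X$.*
3. *For a transport cascade, (K$_\nu$) is equivalent to*
$$
\sup_{Z\in\mathcal Z}\|(KZ)^k\|\le C(1+k)^{\nu-1},\qquad k\ge0.\tag{2}
$$

The Hale–Silkowski criterion requires all the matrices $KZ$ to have spectral radius less than one. Item 3 supplies its critical case.

**Theorem 2** (stabilization in the energy space). *The following are equivalent.*

*(i) There is $C$ such that every $\zeta_0\in X$ admits an input with $\|v\|_\infty\le1$, $\sup_t\|\zeta(t)\|\le C\|\zeta_0\|$ and $\zeta(t)\to0$.*

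*(ii) Conditions (K$_1$) and (H) hold.*

*(iii) There is a bounded linear feedback $u=\mathcal F\zeta$ such that, for every cone-bounded $\sigma$, the closed loop is well posed and all its solutions satisfy $\sup_t\|\zeta(t)\|\le C_\sigma\|\zeta_0\|$ and $\zeta(t)\to0$.*

*For a transport cascade, (ii) reads*
$$
\sup_{k\ge0,\ Z\in\mathcal Z}\|(KZ)^k\|<\infty,\qquad
\operatorname{rank}\big[I-KZ(i\omega),\ \Gamma(i\omega-A)^{-1}B\big]=n\quad\forall\omega\in\mathbb R.\tag{3}
$$
*In this case, (3) is also equivalent to every state being steerable asymptotically to zero by some bounded input. If its first part fails, a residual set of initial states have unbounded trajectories under every bounded input.*

The feedback is given by (11) below. For the system of [1], it is the forwarding law of that paper.

### C. Stabilization without Lyapunov Stability

We say that (K$_\nu$) holds *at high frequency* if no root has positive real part and the bound in (K$_\nu$) holds for $|\operatorname{Im}s|$ large. Assume that some $\Gamma A^kB$ is nonzero. The *relative degree* $r\ge1$ is the least integer with $G:=\Gamma A^{r-1}B\neq0$. We need one more rank condition.

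- **(H$_\infty$)** The $n$th singular value of $[\Delta_0(i\omega),G]$ is bounded away from zero for $|\omega|$ large.

For a transport cascade, Kronecker's theorem turns (H$_\infty$) into $\operatorname{rank}[I-KZ,G]=n$ for all $Z\in\mathcal Z$. Define
$$
\alpha_*=\Big(1-\frac1\nu\Big)\Big(r+\frac12\Big).
$$

**Theorem 3** (stabilization of regular data). *Assume (H), (H$_\infty$), and (K$_\nu$) at high frequency. There are $T>0$ and a Banach space $\mathcal X$, with continuous embeddings $X^{\alpha_*}\subset\mathcal X\subset X$, having the following property. For every $\bar v>0$, there is a continuous map $\mathcal K:\mathcal X\to C([0,T];\mathbb R^m)$, bounded by $\bar v$, such that the sampled feedback*
$$
v(kT+t)=\mathcal K(\zeta(kT))(t),\qquad 0\le t<T,
$$
*gives $\|\zeta(kT)\|_{\mathcal X}\to0$ and $\|\zeta(t)\|\to0$ for every $\zeta_0\in\mathcal X$. Moreover, for $\zeta_0$ small in $\mathcal X$,*
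$$
\sup_k\|\zeta(kT)\|_{\mathcal X}+\sup_t\|\zeta(t)\|\le C\|\zeta_0\|_{\mathcal X}.
$$

By Theorem 1, the two conditions of [3] together with (H$_\infty$) therefore always suffice for data in $X^{r+1/2}$.

**Theorem 4** (the exponent is exact). *Consider a transport cascade with commensurate speeds, cut so that all transit times are equal. Suppose that $K$ has spectral radius one and that its largest Jordan block on the unit circle has size $\nu\ge2$. If $0\le\alpha<\alpha_*$, then a residual set of initial states in $X^\alpha$ have trajectories unbounded in $X$ under every bounded input.*

Such a cascade satisfies (K$_\nu$) by (2). Under (H) and (H$_\infty$), all its data in $X^\alpha$ can thus be stabilized by bounded inputs **if and only if** $\alpha\ge\alpha_*$.

## III. Proofs of Theorems

We use three classical results.

**(F1)** Kreiss [16, Sec. 2.3]. If a family of matrices $Y$ of bounded size satisfies $\sup_{Y,\,t\ge0}\|e^{tY}\|<\infty$, then there are Hermitian matrices $H_Y$ with $cI\le H_Y\le CI$ and $H_YY+Y^*H_Y\le0$.

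**(F2)** LeVeque–Trefethen and Spijker [17], [18]. A rational function of degree $p$, bounded on a circle or a line, has total variation there at most $2\pi p$ times its supremum. Integration by parts in Cauchy's formula then gives, for a $p\times p$ matrix $Y$, $t>0$ and $k\ge1$,
$$
\|e^{tY}\|\le\frac{ep}{t}\sup_{\operatorname{Re}s=1/t}\|(s-Y)^{-1}\|,\qquad
\|Y^k\|\le\frac{4p}{k+1}\sup_{|s|=1+1/k}\|(s-Y)^{-1}\|.
$$
The first bound requires spectrum in the closed left half-plane, and the second in the closed unit disc.

**(F3)** Gearhart–Prüss [19]. A semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $\operatorname{Re}s\ge0$.

### A. Decomposition into Blocks

Set $\|\zeta\|_q^2=|z|^2+\sum_i|\lambda_i|^{-1}\int_0^1q_i|w_i|^2$, where $q_i$ is affine, equal to $1$ at the inflow end and to $2\|K\|^2+1$ at the outflow end. Integration by parts gives, for some $\beta\ge2$,
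$$
\operatorname{Re}\langle\mathcal A\zeta,\zeta\rangle_q\le(\beta-1)\|\zeta\|_q^2,\qquad\zeta\in D(\mathcal A).\tag{4}
$$

**Lemma 1.** *For $\operatorname{Re}s>-2$, the resolvent $R(s)=(s-\mathcal A)^{-1}$ exists exactly when $\Delta(s)$ is invertible, and*
$$
R(s)=R_0(s)+\Phi(s)\Delta(s)^{-1}F(s),\tag{5}
$$
*with holomorphic $R_0(s):X\to X$, $\Phi(s):\mathbb C^{d+n}\to X$ and $F(s):X\to\mathbb C^{d+n}$. Uniformly in the strip $-3/2\le\operatorname{Re}s\le\beta+1$, the functions $R_0,\Phi,\Delta,F$ are bounded, and*
$$
\int_{\mathbb R}\big(|F(s)\zeta|^2+|\Phi(s)^*\zeta|^2\big)\,d\operatorname{Im}s\le C\|\zeta\|^2,\qquad
\|\Delta(s)^{-1}\|\le C(1+\|R(s)\|).\tag{6}
$$
*If the rank condition in (H) holds at $\omega$, then $\operatorname{Ran}(i\omega-\mathcal A)+\operatorname{Ran}\mathcal B=X$. Otherwise, a nonzero bounded functional annihilates this sum.*

*Proof.* Since $i\Lambda^{-1}$ is skew-Hermitian, $\|W(s,x)^{\pm1}\|\le Ce^{C|\operatorname{Re}s|}$ for all $s\in\mathbb C$. Given $(y,f)\in X$, let $\Lambda g'=(E-s)g+f$ with $g(0)=0$, and put
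$$
F(s)(y,f)=\Big(\frac{y+\Theta g_{\rm out}}{s+2},\ Kg_{\rm out}-g_{\rm in}\Big).
$$
If $w\in H^1$ and $f=sw+\Lambda w'-Ew$, then $w=Ww(0)+g$, and
$$
\Delta(s)\binom{z}{w(0)}-F(s)(y,f)=\binom{\big((s-A)z-\Theta w_{\rm out}-y\big)/(s+2)}{w_{\rm in}-Kw_{\rm out}-\Gamma z}.\tag{7}
$$
So the equation $(s-\mathcal A)(z,w)=(y,f)$ is equivalent to $w=Wb+g$ with $\Delta(s)(z,b)=F(s)(y,f)$. This proves the first assertion, and (5) holds with
$$
R_0(s)(y,f)=\Big(\frac{y+\Theta g_{\rm out}}{s+2},\,g\Big),\qquad
\Phi(s)(z,b)=\Big(\frac{(A+2)z+\Theta W_{\rm out}b}{s+2},\,Wb\Big).
$$
Boundedness on the strip follows from the bound on $W$. By (4), $\beta-\mathcal A$ is injective, hence bijective. The Lumer–Phillips theorem thus confirms that $\mathcal A$ is a generator.

For the integral bound, write
$$
g(s,x)=\int_0^xe^{-s\Lambda^{-1}(x-x')}\Lambda^{-1}\big(f(x')+E(x')g(s,x')\big)\,dx'.
$$
By Plancherel's theorem, the term in $f$ has norm at most $C\|f\|$ in $L^2(d\operatorname{Im}s)$. Minkowski's and Gronwall's inequalities, applied first on bounded frequency intervals, give the same bound for $g(s,x)$. This handles $F$. It also handles $\Phi^*$, because $\int_0^1W^*f=\tilde g(0)$, where $-\tilde g'=(E-s)^*\Lambda^{-1}\tilde g+f$ and $\tilde g(1)=0$.

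Given $e=(e_1,e_2)\in\mathbb C^{d+n}$, apply (7) with $z=e_1$, $y=-(A+2)e_1$, $w_{\rm out}=0$ and $w_{\rm in}=e_2+\Gamma e_1$. Take each $w_i$ to be $e^{-sx/\lambda_i}$ times an affine function. This gives
$$
e=\Delta(s)e'+F(s)\zeta,\qquad |e'|+\|\zeta\|\le C|e|.\tag{8}
$$
If $R(s)\zeta=(z,Wb+g)$, then $\Delta^{-1}F\zeta=(z,b)$ and $|b|\le C\|Wb\|$. The second bound in (6) follows.

Finally, $F(s)\mathcal B=(s+2)^{-1}\binom B0$, so the rank condition gives surjectivity by (7). If a row vector $\ell\ne0$ annihilates $[\Delta(i\omega),\binom B0]$, then $\ell F(i\omega)$ annihilates both ranges. It is nonzero by (8). ∎

By Lemma 1 and (4), $\delta$ is bounded on the strip and bounded away from zero on $\operatorname{Re}s=\beta$. Its vertical translates therefore form a normal family, none of whose limits vanishes identically. Hurwitz's theorem gives two consequences.

- For some $N\ge1$, every disc $|s-i\omega|\le1$, $\omega\in\mathbb R$, contains at most $N$ roots, counted with multiplicity.
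- For each $\eta>0$, $|\delta(s)|\ge c_\eta$ whenever $-1\le\operatorname{Re}s\le\beta$ and $s$ is at distance at least $\eta$ from the roots.

Suppose now that no root has positive real part, and fix $0<\eta\le1/(8N+8)$. Form the union of the open discs of radius $\eta$ centred at the roots. Let $\Omega_j$, $j\ge1$, be those of its components whose closures meet the imaginary axis. There may be finitely many, or none. Choose $i\omega_j\in\overline\Omega_j$ with $|\omega_j|$ minimal, and put $\varrho_j=1+|\omega_j|$.

A connected family of $N+1$ discs reaching $i\omega_j$ would contradict the root count. Hence $\Omega_j$ contains at most $N$ roots and lies within distance $2N\eta<1/4$ of $i\omega_j$. Each unit interval contains at most $N$ of the $\omega_j$. The contours $\partial\Omega_j$ have bounded length, and $\Delta^{-1}$ and $R$ are uniformly bounded on them.

Let $\pi_j$ be the monic polynomial whose zeros are the roots in $\Omega_j$, with multiplicity. Then $\pi_j\Delta^{-1}$ is holomorphic near $\overline\Omega_j$. Define
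$$
P_j=\frac1{2\pi i}\oint_{\partial\Omega_j}R(s)\,ds,\qquad X_j=P_jX,\qquad A_j=\mathcal A|_{X_j}.
$$

**Lemma 2.** *We have $\dim X_j\le N_1:=(d+n)N$, and $\|h(A_j)\|\le C\sup_{\partial\Omega_j}|h|$ for $h$ holomorphic near $\overline\Omega_j$. The sum $P_c=\sum_{j\ge1}P_j$ converges strongly. With $P_0=I-P_c$,*
$$
c\|\zeta\|^2\le\sum_{j\ge0}\|P_j\zeta\|^2\le C\|\zeta\|^2,\qquad
\sum_{j\ge1}\varrho_j^{2\alpha}\|P_j\zeta\|^2\le C_\alpha\|\zeta\|_{X^\alpha}^2.\tag{9}
$$
*The semigroup is exponentially stable on $X_0=P_0X$.*

*Proof.* The term $R_0$ does not contribute to the contour integral. At a root of multiplicity $k$, the residue of (5) takes values in the span of the columns of $\Phi,\dots,\Phi^{(k-1)}$. This bounds the dimension. The bound on $h(A_j)$ is Cauchy's formula. Moreover,
$$
|\langle P_j\zeta,\psi\rangle|\le C\sup_{\partial\Omega_j}|F(s)\zeta|\ \sup_{\partial\Omega_j}|\Phi(s)^*\psi|.
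$$
Apply the mean value inequality on the discs $|s-i\omega_j|\le1/2$, which have bounded overlap. By (6), the two suprema are square summable in $j$, with sums at most $C\|\zeta\|^2$ and $C\|\psi\|^2$.

Hence all finite sums $P_\epsilon=\sum_{j\in J}\epsilon_jP_j$, with $\epsilon_j=\pm1$, are uniformly bounded. The average of $\|P_\epsilon\zeta\|^2$ over the signs is $\sum_J\|P_j\zeta\|^2$, and $P_\epsilon^2=\sum_JP_j$. Therefore
$$
c\Big\|\sum_JP_j\zeta\Big\|^2\le\sum_J\|P_j\zeta\|^2\le C\|\zeta\|^2.
$$
This gives strong convergence and the first part of (9). For integer $\alpha$, the second part follows from $\|(\beta-A_j)^{-1}\|\le C/\varrho_j$. Interpolation gives the other values.

On the closed right half-plane outside the $\Omega_j$, $R$ is bounded. Inside $\Omega_j$, the resolvent on $X_0$ extends holomorphically, since $P_jP_0=0$. It is uniformly bounded there by the maximum principle. Now apply (F3). ∎

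Complex conjugation permutes the spaces $X_j$ and preserves the numbers $\varrho_j$.

### B. Proof of Theorem 1

**Step 1: growth.** The bound on $\mathbb T$ implies (K$_\nu$) by Laplace transformation and (6). Conversely, (K$_\nu$) and (5) give $\|(s-A_j)^{-1}\|\le C(\operatorname{Re}s)^{-\nu}$ for $0<\operatorname{Re}s\le1$. Using (F2) for $t\ge1$ and Lemma 2 for $t\le1$, we get
$$
\|e^{tA_j}\|\le C(1+t)^{\nu-1}.\tag{10}
$$
Lemma 2 transfers this bound to $\mathbb T$.

If (K$_\nu$) holds only at high frequency, (10) still holds for all but finitely many $j$. Indeed, (5) gives the resolvent bound when $|s-i\omega_j|\le1$, and Lemma 2 gives it for the other $s$.

If we only know that no root has positive real part, the maximum principle bounds $\pi_j\Delta^{-1}$ on $\Omega_j$. Since $|\pi_j(s)|\ge(\operatorname{Re}s)^N$ for $0<\operatorname{Re}s\le1$, condition (K$_N$) holds.

**Step 2: the Lyapunov functional.** Assume (K$_1$). Let $H_j$ be given by (F1) and (10), and set
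$$
\|\zeta\|_*^2=\sum_{j\ge1}\langle H_jP_j\zeta,P_j\zeta\rangle+\|P_0\zeta\|_q^2+2\beta\int_0^\infty\|\mathbb T(t)P_0\zeta\|_q^2\,dt.
$$
By Lemma 2, this is an equivalent Hilbert norm in which the $X_j$, $j\ge0$, are orthogonal. By (F1) and (4), it is nonincreasing along $\mathbb T$. Averaging $\|\zeta\|_*^2$ and $\|\bar\zeta\|_*^2$ keeps these properties and makes the norm invariant under conjugation. The converse follows from Step 1.

**Step 3: transport cascades.** Here $\Delta$ is block triangular and $\Delta_0=(I-KZ(s))W_{\rm in}$. So (K$_\nu$) is the same condition on $I-KZ(s)$.

Assume (2). By the maximum principle, it extends to the closed polydisc with distinguished boundary $\mathcal Z$. Write $Z(s)=\rho Z$, with $\rho=e^{-\min_i\tau_i\operatorname{Re}s}$ and $Z$ in that polydisc. The Neumann series gives $\|(I-KZ(s))^{-1}\|\le C(1-\rho)^{-\nu}$, which is (K$_\nu$).

Conversely, assume (K$_\nu$), and let $M(a)=\sup_{\operatorname{Re}s\ge a}\|(I-KZ(s))^{-1}\|$. The lower bound on $|\delta|$ away from the roots, and the Neumann series far to the right, show that $M(1)<\infty$. Hence $M(a)\le Ca^{-\nu}$ for $0<a\le1$. By Kronecker's theorem, $\|(I-KZ)^{-1}\|\le M(a)$ on the torus $Z(a)\mathcal Z$.

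Consider the set of $a>0$ for which $I-KZ$ is invertible on the closed polydisc bounded by this torus. It is open and contains all large $a$. It is also closed in $(0,\infty)$, since the maximum principle bounds the inverse on that polydisc by $M(a)$. So it is all of $(0,\infty)$. It follows that
$$
\|(I-\rho KZ)^{-1}\|\le C(1-\rho)^{-\nu},\qquad Z\in\mathcal Z,\quad0\le\rho<1.
$$
As $\mathcal Z$ is invariant under scalar rotations, (F2) gives (2). ∎

### C. Proof of Theorem 2

**Step 1: (iii) ⇒ (i) ⇒ (ii).** For the first implication, take a small saturation as $\sigma$. For the second, apply (i) to $k\zeta_0$, divide by $k$ and let $k\to\infty$ at fixed $t$. This gives $\|\mathbb T(t)\|\le C$, hence (K$_1$). If (H) failed, the functional of Lemma 1 would have constant modulus along every controlled trajectory. Some state could then not be steered to zero.

**Step 2: (ii) ⇒ (iii).** Take adjoints for the inner product $\langle\cdot,\cdot\rangle_*$. Put $\zeta_c=P_c\zeta$, $\mathcal B_c=P_c\mathcal B$ and
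$$
u=-\mathcal B_c^*\zeta_c.\tag{11}
$$
The closed loop is a globally Lipschitz perturbation of a linear system, so it is well posed. By monotonicity of $\sigma$, the equation $\dot\zeta_c=\mathcal A\zeta_c+\mathcal B_c\sigma(-\mathcal B_c^*\zeta_c)$ defines a semigroup of nonlinear contractions, and
$$
\|\zeta_c(t)\|_*^2+2\int_0^tu\cdot\sigma(u)\le\|\zeta_c(0)\|_*^2.
$$

We conclude by LaSalle's principle, as in [7], [1]. For data in $D(\mathcal A)$, contractivity bounds $\dot\zeta_c$. The orbit is then bounded in $D(\mathcal A)$, hence precompact in $X$. The trajectory issued from an $\omega$-limit point $\zeta^\star$ has constant norm, so $u=0$ along it. Each of its block components has nonincreasing norm, and therefore constant norm.

A matrix contraction semigroup splits orthogonally into a unitary part and an exponentially stable part. Thus $\zeta^\star$ is an orthogonal sum of vectors $e_l$ with $\mathcal Ae_l=i\beta_le_l$ and distinct real $\beta_l$. Taking time averages of $e^{-i\beta_lt}\mathcal B_c^*\mathbb T(t)\zeta^\star=0$ gives $\mathcal B_c^*e_l=0$. Contractivity gives $\mathcal A^*e_l=-i\beta_le_l$. So $e_l$ is orthogonal to $\operatorname{Ran}(i\beta_l-\mathcal A)+\operatorname{Ran}\mathcal B=X$, and $\zeta^\star=0$.

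By density and contractivity, $\zeta_c(t)\to0$ for all data. The component $P_0\zeta$ solves an exponentially stable equation with input bounded by $C_\sigma\|\zeta_c(t)\|$. This proves (iii).

**Step 3: transport cascades.** The form (3) follows from Theorem 1 and block elimination. Step 1 shows that (H) is necessary whatever the overshoot. It remains to prove the last assertion of the theorem, for which we use the following lemma.

**Lemma 3.** *Let $\alpha\ge0$. Suppose that the states of $X^\alpha$ admitting a bounded input with a bounded trajectory form a nonmeagre set. Then every $\zeta_0\in X^\alpha$ admits an input with*
$$
\|v\|_\infty+\sup_t\|\zeta(t)\|\le C\|\zeta_0\|_{X^\alpha}.\tag{12}
$$

*Proof.* The states for which the left side can be made at most $k$ form a convex symmetric set. It is closed, by weak-* compactness of bounded sets of inputs. For some integer $k$ it has an interior point, so it contains a ball about zero. Scaling gives (12), which extends to complex data by linearity. ∎

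Suppose that (12) holds with $\alpha=0$. By Dirichlet's theorem, there are $\xi_k\to\infty$ with $W(i\xi_k,1)\to I$. Given $w_0$, set $\zeta_k=(0,W(i\xi_k,\cdot)w_0)$. These states have norm $\|w_0\|$ and tend weakly to zero.

Multiplication by $e^{-i\xi_kt}W(i\xi_k,x)^{-1}$ turns the free solution from $\zeta_k$ into the free solution from $w_0$ with boundary matrix $W_{\rm in}^{-1}KW_{\rm out}$, which tends to $K$. At a fixed time, the solution depends polynomially on the boundary matrix, by the method of characteristics. Hence $\|\mathbb T(t)\zeta_k\|\to\|\mathbb T(t)(0,w_0)\|$.

Since $\mathcal B$ has finite rank, the contributions at time $t$ of the inputs given by (12) lie in a compact set. They are therefore asymptotically orthogonal to the weakly null sequence $\mathbb T(t)\zeta_k$. So (12) yields $\|\mathbb T(t)(0,w_0)\|\le C\|w_0\|$ for all $t$. Theorem 1, with $d=0$, gives the first part of (3). With Lemma 3, this proves the last assertion by contraposition. ∎

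### D. Proof of Theorem 3

**Step 1: acting on one block at a time.** We show that, for $\eta$ small enough, there are $T>0$ and linear maps $\mathcal G_j:X_j\to C([0,T];\mathbb C^m)$ with
$$
P_c\int_0^T\mathbb T(T-t)\mathcal B(\mathcal G_j\xi)(t)\,dt=\xi,\qquad
\|\mathcal G_j\xi\|_\infty\le C\varrho_j^r\|\xi\|.\tag{13}
$$

First, there is $\eta_0>0$ such that on each disc $|s-i\omega|<\eta_0$ one can solve
$$
\Delta U_1+F\mathcal BU_2=I,\qquad \|U_2\|\le C(1+|\omega|)^r,\tag{14}
$$
with $U_1,U_2$ holomorphic. For bounded $\omega$, use (H) to take a right inverse at the centre, and correct it by a Neumann series. For large $\omega$, eliminate $z$ from $\Delta(z,b)+F\mathcal Bv=(e_1,e_2)$. The result is
$$
\big(\Delta_0(s)+O(|s|^{-1})\big)b+\big(G+O(|s|^{-1})\big)s^{-r}v=e_2+(s+2)\Gamma(s-A)^{-1}e_1.
$$
The derivative of $\Delta_0$ is bounded near the axis. So (H$_\infty$) and the same Neumann argument give a uniformly bounded holomorphic solution $(b,s^{-r}v)$. This proves (14). Fix $\eta$ with $2N\eta<\eta_0$.

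The function $(s+2)^d\delta(s)$ is entire and bounded by $C(1+|s|)^de^{T_0|\operatorname{Re}s|}$ for some $T_0$. Put $T=2T_0+1$. Choose $\varphi\in C_c^\infty(0,1)$, nonnegative and of integral one, and define
$$
g_j(s)=e^{-T_0s}\,\hat\varphi(s-i\omega_j)\Big(\frac{s+2}{i\omega_j+2}\Big)^d\frac{\delta(s)}{\pi_j(s)}.
$$
This entire function has no zero in $\overline\Omega_j$. It satisfies $c\le|g_j|\le C$ there, by the bounds on $\partial\Omega_j$. On the imaginary axis, it decays faster than any power of $|s-i\omega_j|$, uniformly in $j$.

Given $\xi\in X_j$, set $h=e^{-sT}U_2F\xi/g_j$. Let $p$ be its Hermite interpolant at the zeros of $\pi_j$:
$$
p(s)=\frac1{2\pi i}\oint_{\partial\Omega_j}\frac{\pi_j(s')-\pi_j(s)}{(s'-s)\,\pi_j(s')}\,h(s')\,ds'.
$$
Then $|p(s)|\le C\varrho_j^r\|\xi\|(1+|s-i\omega_j|)^N$. By the Paley–Wiener theorem, $g_jp=\hat v$ for a smooth $v$ supported in $[0,T]$. Set $\mathcal G_j\xi=v$. Fourier inversion gives the bound in (13).

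The component in $X_l$ of the state produced by $v$ is
$$
\frac1{2\pi i}\oint_{\partial\Omega_l}e^{sT}\,\Phi\Delta^{-1}F\mathcal B\,g_jp\,ds.
$$
For $l\ne j$ this vanishes, since $g_j\Delta^{-1}$ is holomorphic near $\overline\Omega_l$. For $l=j$ we may replace $p$ by $h$, since $\pi_j$ divides $p-h$. By (14), the integrand becomes $\Phi\Delta^{-1}F\xi-\Phi U_1F\xi$. The component is therefore $P_j\xi=\xi$, which proves (13).

Thus the sampled system has decoupled blocks $x_j^+=S_jx_j+\xi_j$, where $S_j=e^{TA_j}$.

**Step 2: low-gain norms.** Fix $j$. Write $S=S_j$ and $p=\dim X_j\le N_1$, and let $\mathbb B$ be the closed unit ball of $X_j$. For an integer $L\ge1$, consider the following product over the $p$ eigenvalues $\lambda$ of $S$:
$$
\prod_\lambda\Big(t^L-\frac1L\sum_{k=1}^L\lambda^kt^{L-k}\Big)=\sum_{k=0}^{pL}b_k\,t^{pL-k}.
$$
Since $|\lambda|\le1$, we have $b_0=1$, $\sum_k|b_k|\le2^p$, and $|b_k|\le2^p/L$ for $k\ge1$. Each factor vanishes at its own $\lambda$, so the product annihilates $S$ by the Cayley–Hamilton theorem. The matrices $Y_k=\sum_{l\le k}b_lS^{k-l}$ therefore satisfy
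$$
Y_0=I,\qquad Y_{k+1}=SY_k+b_{k+1}I,\qquad Y_{pL}=0.
$$

Let $O_L$ be the convex hull of the sets $(L+k)Y_k\mathbb B$, $0\le k<pL$. It is compact and balanced, and it contains $L\mathbb B$. The increment $(L+k)b_{k+1}y$ takes the point $(L+k)Y_ky$ to $(L+k)Y_{k+1}y$ in one step. By convexity, with $c_0=1/(N_1+1)$ and $C_0=(N_1+1)2^{N_1}$,
$$
\forall x\in O_L\quad\exists\,\xi\in C_0\mathbb B:\qquad Sx+\xi\in(1-c_0/L)\,O_L.\tag{15}
$$
It follows that $SO_L\subset(1+C_0/L)O_L$, so $S^l\mathbb B\subset L^{-1}e^{C_0l/L}O_L$. Inserting this in the definition of $O_{iL}$ gives
$$
O_{iL}\subset C(i)\,O_L,\qquad i=1,2,\dots,\tag{16}
$$
with $C(i)$ independent of $L$ and $j$.

Assign to block $j$ the time scale
$$
L_j=\lceil\varrho_j^{\kappa}\rceil,\qquad\kappa=(r+1/2)/\nu.
$$
For real $\mu\ge1$, let $|\cdot|_{j,\mu}$ be the norm whose unit ball is the convex hull of the sets $\min(1,\mu+1-i)\,O_{iL_j}$, over the integers $1\le i<\mu+1$. It is nonincreasing in $\mu$, and
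$$
|x|_{j,\mu}\le\frac{2\|x\|}{\mu L_j},\qquad\|x\|\le CL_j^\nu|x|_{j,1},\tag{17}
$$
$$
|x|_{j,\mu'}\le\big(1+C_{\bar\mu}(\mu-\mu')\big)|x|_{j,\mu},\qquad1\le\mu'\le\mu\le\bar\mu.\tag{18}
$$
The first bound in (17) uses $\lfloor\mu\rfloor\ge\mu/2$. The second uses (10), the finitely many exceptional blocks being absorbed in $C$. Inequality (18) follows from (16).

Put $c_1=c_0/4$. By (15), for each $\mu\ge1$ and $x\ne0$ some $\xi$ satisfies
$$
\|\xi\|<2C_0|x|_{j,\mu},\qquad|S_jx+\xi|_{j,\mu}<\Big(1-\frac{c_1}{\mu L_j}\Big)|x|_{j,\mu}.\tag{19}
$$
These conditions are convex in $\xi$ and open in $(\mu,x)$. A partition of unity gives a continuous selection $\xi=f_j(\mu,x)$, which extends continuously by $f_j(\mu,0)=0$.

**Step 3: sharing the input among the blocks.** Define
$$
a_j=L_j^\nu|P_j\zeta|_{j,\mu},\qquad V_\mu(\zeta)^2=\sum_{j\ge1}a_j^2,\qquad Q_\mu(\zeta)=\sum_{j\ge1}\frac{a_j^2}{L_j}.
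$$
Let $\mathcal X$ be the space of states with $\|\zeta\|_{\mathcal X}:=\|P_0\zeta\|+V_1(\zeta)<\infty$. Since $\kappa(\nu-1)=\alpha_*$, (9) and (17) show that it is a Banach space with $X^{\alpha_*}\subset\mathcal X\subset X$. By (18), $V_\mu(\zeta)$ and $Q_\mu(\zeta)$ are continuous on $[1,\infty)\times\mathcal X$.

Applying every $f_j$ at once could require an unbounded input, so we act only below a cutoff. Let $a_j^+$ be the value of $a_j$, at the same $\mu$, after the increment $\theta_jf_j(\mu,P_j\zeta)$, where $0\le\theta_j\le1$. By (17) and (19), there is $C_1$ such that
$$
(a_j^+)^2\le\Big(1+\frac{C_1}{\mu L_j}\Big)a_j^2\ \text{ in all cases},\qquad
(a_j^+)^2\le\Big(1-\frac{c_1}{\mu L_j}\Big)a_j^2\ \text{ if }\theta_j=1.\tag{20}
$$
If $P_c\zeta=0$, set $v=0$. Otherwise, set
$$
L^*=\frac{2(C_1+c_1)}{c_1}\,\frac{V_\mu^2}{Q_\mu},\qquad
\theta_j=\min\big(1,\max(0,2-L_j/L^*)\big),
$$
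$$
v=\operatorname{Re}\sum_j\theta_j\,\mathcal G_jf_j(\mu,P_j\zeta).\tag{21}
$$
The sum is finite. Taking the real part preserves (20) for real $\zeta$, by convexity, because conjugation permutes the blocks and respects their norms and the $\theta_j$.

The blocks with $L_j>L^*$ contribute at most $V_\mu^2/L^*$ to $Q_\mu$. Summing (20) therefore gives
$$
V_\mu(\zeta^+)^2-V_\mu(\zeta)^2\le-\frac{c_1}{\mu}Q_\mu+\frac{C_1+c_1}{\mu}\frac{V_\mu^2}{L^*}=-\frac{c_1}{2\mu}Q_\mu.\tag{22}
$$
Next, $\varrho_j^rL_j^{-\nu}\le\varrho_j^{-1/2}$. Also, since the $\omega_j$ have bounded density and $\kappa>0$, we have $\sum_{L_j\le2L^*}L_j/\varrho_j\le CL^*$. By (13), (19) and the Cauchy–Schwarz inequality,
$$
\|v\|_\infty\le C\sum_{L_j\le2L^*}\frac{a_j}{\sqrt{\varrho_j}}\le C\sqrt{Q_\mu L^*}\le C_2V_\mu(\zeta),\tag{23}
$$
with $C_2$ independent of $\mu$.

**Step 4: scheduling and convergence.** Put $\varepsilon=\bar v/(2C_2)$. By (17) and dominated convergence, $V_\mu(\zeta)\to0$ as $\mu\to\infty$. Let $\mu(\zeta)$ be the least $\mu\ge1$ with
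$$
V_\mu(\zeta)\le\varepsilon(2-1/\mu).
$$
The difference of the two sides is jointly continuous and strictly decreasing in $\mu$. Hence $\mu(\zeta)$ is continuous.

Define $\mathcal K(\zeta)$ by (21) with $\mu=\mu(\zeta)$. By (23), it is bounded by $\bar v$ and continuous where $P_c\zeta=0$. Elsewhere it is continuous because the sum is locally finite.

Along a closed-loop trajectory, denote the values at time $kT$ by $\mu_k$, $V(k)$, $Q(k)$ and $a_j(k)$. By (22), $\mu_{k+1}\le\mu_k$, so $\gamma_k=\mu_k-\mu_{k+1}$ is nonnegative and summable. Also $V(k)\le2\varepsilon$. With constants depending on $\mu_0$ and $\varepsilon$, (18), (20) and (22) give
$$
V(k+1)^2\le V(k)^2-cQ(k)+C\gamma_k,
$$
$$
a_j(k+1)^2-a_j(k)^2\le C\big(L_j^{-1}+\gamma_k\big)a_j(k)^2.
$$
The first inequality yields $\sum_kQ(k)<\infty$, so $a_j(k)\to0$ for each $j$. The right side of the second is then summable over both $j$ and $k$. Hence $\sum_j\sup_ka_j(k)^2<\infty$, and $V(k)\to0$ by dominated convergence. In particular, $\mu_k=1$ eventually, and $v(t)\to0$ by (23).

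Exponential stability on $X_0$ gives $P_0\zeta(t)\to0$, so $\|\zeta(kT)\|_{\mathcal X}\to0$. Between samples, $\|\zeta(t)\|\le C(\|\zeta(kT)\|+V(k))$, so $\|\zeta(t)\|\to0$. Finally, if $\|\zeta_0\|_{\mathcal X}\le\varepsilon$, then $\mu_k=1$ for all $k$ and $V(k)$ is nonincreasing. The same estimates then give the stability bound. ∎

### E. Proof of Theorem 4

After reflecting some components and rescaling time, we may assume $\Lambda=I$. The method of characteristics gives
$$
w(k,x)=K^kw_0(x)+\sum_{l=1}^kK^{k-l}\,\Gamma z(l-x).\tag{24}
$$
By assumption, $ck^{\nu-1}\le\|K^k\|\le Ck^{\nu-1}$ for $k\ge1$. Take $z_0=0$. Since $A$ is Hurwitz and $(\Gamma z)^{(r)}=\Gamma A^rz+Gv$, the $r$th derivative in $x$ of the sum in (24) is bounded by $Ck^\nu\|v\|_\infty$.

Suppose that the conclusion fails, so that (12) holds by Lemma 3. Fix a nonzero $\chi\in C_c^\infty(0,1)$. Given $k\ge1$ and $0<h\le1$, choose a unit vector $e$ with $|K^ke|=\|K^k\|$, and set
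$$
w_0(x)=\chi^{(r)}(x/h)\,e.
$$
This datum has compact support, so it satisfies all compatibility conditions. By interpolation, $\|(0,w_0)\|_{X^\alpha}\le Ch^{1/2-\alpha}$.

Use the input given by (12). Multiply (24) by $\chi^{(r)}(x/h)$, integrate in $x$, and integrate the last term by parts $r$ times. We obtain
$$
c\,h\,k^{\nu-1}\le h^{1/2}\|w(k,\cdot)\|_{L^2}+h^{r+1}k^\nu\|v\|_\infty
\le Ch^{1-\alpha}\big(1+h^{r+1/2}k^\nu\big).
$$
With $h=k^{-\nu/(r+1/2)}$, this reads $k^{\nu-1}\le Ck^{\alpha\nu/(r+1/2)}$. Letting $k\to\infty$ gives $\alpha\ge\alpha_*$, a contradiction. ∎

## IV. Examples

**One loop.** In [1], $\dot z=-az+\sigma(u)$, $w_t+\lambda w_x=0$ and $w(t,0)=w(t,1)+\gamma z$, with $a,\lambda>0$ and $\gamma\ne0$. For small $\eta$, $X_0$ is spanned by $(1,M)$, where $\lambda M'=aM$ and $M(0)=M(1)+\gamma$. Hence $P_c(z,w)=(0,w-Mz)$. With the $L^2$ inner product on the range of $P_c$, (11) becomes $u=\langle w-Mz,M\rangle_{L^2}$. This is the forwarding law of [1], whose gain corresponds to scaling the inner product.

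**A chain of loops.** Keep this actuator and connect $n$ loops of equal speed:
$$
w_1(t,0)=w_1(t,1)+\gamma z,\qquad w_i(t,0)=w_i(t,1)+w_{i-1}(t,1),\quad2\le i\le n.
$$
Here $K$ is a single Jordan block, $\nu=n$, $r=1$, and both rank conditions hold. All data in $X^\alpha$ can be stabilized by bounded inputs exactly when
$$
\alpha\ge\frac32\Big(1-\frac1n\Big).
$$
For compatible $H^1$ data, this means $n\le3$. The case $n=3$ is the endpoint of Theorem 3.

**Stable roots without stabilizability.** Take a transport cascade with transit times $(1,1,\sqrt2,\sqrt2)$ and
$$
K=\begin{pmatrix}K_+&K_-\\K_+&K_-\end{pmatrix},\qquad K_\pm=\begin{pmatrix}-1/2&0\\\pm1&-1/2\end{pmatrix}.
$$
Then $\det(I-KZ(s))=\big(1+\tfrac12(e^{-s}+e^{-\sqrt2s})\big)^2$. Every root has negative real part, so (H) holds for any actuator.

However, $\|(KZ)^{k+1}\|$ is comparable to $\|(z_1K_++z_3K_-)^k\|$. With $z_1/z_3=e^{2i\vartheta}$, the off-diagonal entry of the latter matrix has modulus $2k|\sin\vartheta||\cos\vartheta|^{k-1}$. Its maximum over $\vartheta$ is of order $\sqrt k$. Thus (K$_\nu$) holds exactly for $\nu\ge3/2$. By Theorem 2, generic $L^2$ data cannot even be kept bounded by a bounded input.

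## V. Conclusion

For the systems (1), the Kreiss bound decides whether the Lyapunov functional needed by forwarding exists. For transport cascades, forwarding stabilizes the whole energy space whenever any bounded control can. Beyond that case, under (H) and (H$_\infty$), polynomial growth can be compensated by regularity of the data.

The exponent $\alpha_*$ is proved optimal only for transport cascades with commensurate speeds. For other speeds, the exact threshold may depend on Diophantine properties. We have not determined how far (H$_\infty$) can be weakened, or whether the sampled law of Theorem 3 can be replaced by a static one. Both feedbacks use the full state and exact knowledge of the speeds.
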